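# Drift and convergence of the iterates in an interior-point method for box-constrained underdetermined systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior-point method of Francisco, Krejić and Martínez for underdetermined systems with bounds is known to converge when the Jacobian has full rank and some limit point is interior. We ask how far its dogleg version can drift along the solution set when the iterates approach the boundary. We exhibit a $C^\infty$ system of full rank on which the iterates accumulate at a whole segment of solutions. In contrast, suppose that the system consists of independent linear equations and of convex inequalities with locally Lipschitz gradients, written with slack variables. Then every bounded run has finite length and converges to a minimizer of the residual. No Slater condition, error bound or Łojasiewicz inequality is needed. The length still to be travelled is $O(\sqrt e\,\log(2+1/e))$, where $e$ bounds the residual and the distance from the remaining iterates to the minimizers. Among bounds with the same uniformity in the data, the exponent $1/2$ is optimal.

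**Key words:** Underdetermined nonlinear systems, affine scaling, convergence of iterates, finite length, feasibility restoration.

## 1 Introduction

Optimization algorithms that restore feasibility must repeatedly solve
$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}.\tag{1}$$
Here $-\infty\le l_i<u_i\le\infty$, and $F$ takes values in $\mathbb R^m$, $m\le n$, and is $C^1$ on an open set containing $\Omega$. Francisco, Krejić and Martínez [10] solve (1) by combining the minimum-norm Newton (normal-flow) step with the trust regions of Coleman and Li [7], following the treatment of square systems in [3]. They show that limit points are stationary for $\|F\|^2$. They also show that, under full rank, an interior limit point attracts the whole sequence quadratically.

When $m<n$ the solutions typically form a continuum, so a small residual does not locate the iterate. The normal-flow step is orthogonal to the null space of the Jacobian, but the scaled Cauchy step is not. Near the boundary the normal-flow step can be blocked and Cauchy steps take over. In one run reported in [10] they account for 290 of the 308 iterations. This raises the question studied here: *do the iterates still converge, and how far can they slide along the solution set?* The question matters in restoration, where a nearly feasible point should be replaced by a feasible point close to it.

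The main class we consider is the feasible set of a convex program, written with slack variables:
$$x=(y,z),\qquad F(y,z)=\begin{pmatrix}c(y)+z\\ E(y)\end{pmatrix},\qquad \Omega=Y\times[0,\infty)^p.\tag{2}$$
Here $Y$ is a box, each $c_i$ is convex on $Y$ with a locally Lipschitz gradient, and $E$, which may be absent, is affine and surjective. We assume that the search directions lie on the segment between the Cauchy and Newton points, as they do in the dogleg implementation. The answers are as follows.

1. For (2), every bounded run has finite length and converges to a global minimizer of $\|F\|$ on $\Omega$. The remaining length is bounded, up to a logarithm, by the square root of the residual plus the largest later distance to the minimizers. This holds more generally for full-rank systems that satisfy a one-sided curvature condition (Theorem 1 and Corollary 1).
2. Without convexity, convergence can fail for a single $C^\infty$ equation $c(y)+z=0$, from an open set of starting points (Theorem 2).
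3. In a bound that is uniform in the data, the square root cannot be improved, even for linear equations (Section 4).

To our knowledge, the results on convergence of the whole sequence for methods designed for (1) assume an isolated limit point, a regularity condition or a local error bound; see [2, 3, 10, 11, 12]. Descent methods for analytic functions can be treated through the Łojasiewicz inequality [1], and Proposition 2 records what that technique gives here. It does not cover (2), because smooth convex functions may violate every Kurdyka–Łojasiewicz inequality [4]. Nor does convexity by itself make a descent method converge: Bolte and Pauwels [5] give convex problems on which mirror descent, Hessian–Riemannian gradient flows and the Newton flow fail to converge.

Our geometric tools descend from the theory of steepest descent curves and self-contracted curves. We borrow the use of an integrated support function from Manselli and Pucci [13] (see also [9]), and induction on the dimension from Stepanov and Teplitskaya [15]. Bounds in terms of a Hausdorff distance appear in convex body chasing [6]. Those results do not apply to the present method, for three reasons:

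- The merit function of (2) need not be quasiconvex.
- The scaling degenerates at the boundary, so steps can be almost orthogonal to the gradient.
- The Newton steps ignore the scaling.

We deal with the first two by lifting the iterates to $\mathbb R^{3n+1}$, using two familiar devices: square roots of the slacks and a paraboloid. The lifting works because the Coleman–Li weights depend on the *sign* of the gradient. We deal with the third by sampling the sequence only when the scaled gradient has been halved. Even then, only decreases of the lifted coordinates are controlled, and Lemma 3.6 shows that this is enough.

Section 2 recalls the algorithm, Section 3 proves the positive results, and Section 4 shows their limits. Section 5 contains final remarks.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $J$ is the Jacobian of $F$, and $J^\dagger$ is its pseudoinverse. We put $f=\frac12\|F\|^2$, $g=\nabla f=J^TF$ and $s^\pm=\max\{\pm s,0\}$. A subscript $k$ on a function of $x$ means evaluation at the iterate $x^k$, and $t_k=\|F_k\|$. The subscript $i$ refers to a coordinate.

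## 2 Description of the algorithm

Let $a_i(x)=x_i-l_i$ if $l_i$ is finite, and $a_i(x)=1$ otherwise. Let $b_i(x)=u_i-x_i$ if $u_i$ is finite, and $b_i(x)=1$ otherwise. The Coleman–Li weight $w_i$ equals $a_i$ if $g_i\ge0$ and $b_i$ if $g_i<0$. At interior points the scaling matrix is $D=\operatorname{diag}(w_i^{-1/2})$. The function
$$G=\|D^{-1}g\|=\Big(\sum_i a_i(g_i^+)^2+b_i(g_i^-)^2\Big)^{1/2}$$
extends continuously to $\Omega$. It vanishes exactly at the stationary points of $f$ on $\Omega$.

The model at $x^k$ is $m_k(p)=\frac12\|F_k+J_kp\|^2$. For a radius $\Delta$, the Newton and Cauchy points are
$$p_N=-J_k^\dagger F_k,\qquad p_C=-\tau D_k^{-2}g_k,\qquad \tau=\min\Big\{\frac{G_k^2}{\|J_kD_k^{-2}g_k\|^2},\frac{\Delta}{G_k}\Big\}.$$
Direct substitution gives
$$m_k(0)-m_k(p_C)\ge\tfrac12\tau G_k^2=\tfrac12G_k\|D_kp_C\|.\tag{3}$$

A direction $p$ is shortened to keep the iterate interior. Let $\lambda(p)=\sup\{s\ge0\mid x^k+sp\in\Omega\}$. Put $\xi(p)=1$ if $\lambda(p)>1$, and $\xi(p)=\max\{\theta,1-\|p\|\}\lambda(p)$ otherwise. Define
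$$\operatorname{pred}(p)=m_k(0)-m_k(\xi(p)p),\qquad \operatorname{ared}(p)=f_k-f(x^k+\xi(p)p).$$
We call $p$ *admissible* if $\|D_kp\|\le\Delta$ and $\operatorname{pred}(p)\ge\beta_1\operatorname{pred}(p_C)$.

**Algorithm 2.1** [10]. Fix $\theta,\beta_1,\beta_2\in(0,1)$, $0<\delta_0<\delta_1<1$, $\Delta_{\min}>0$ and an interior point $x^0$. For $k=0,1,\dots$:

**Step 1.** Stop if $g_k=0$. Otherwise choose $\Delta>\Delta_{\min}$.

**Step 2.** Take $p^k=p_N$ if this direction is admissible. Otherwise take any admissible $p^k$.

**Step 3.** If $\operatorname{ared}(p^k)\ge\beta_2\operatorname{pred}(p^k)$, set $x^{k+1}=x^k+\xi(p^k)p^k$. Otherwise multiply $\Delta$ by a factor in $[\delta_0,\delta_1]$ and return to Step 2.

The implementation in [10] makes the free choice in Step 2 by the *dogleg rule*. As usual, we let the dogleg path end at $p_N$. Thus, if $\|D_kp_C\|<\Delta<\|D_kp_N\|$, one takes the point of $[p_C,p_N]$ with $\|D_kp\|=\Delta$, provided it is admissible. In all other cases one takes $p_C$.

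If the algorithm stops, its last iterate is regarded as its limit.

## 3 Convergence results

We work with three assumptions.

**H1** The iterates lie in a compact convex set $X\subset\Omega$ on which $J$ has rank $m$.

**H2** Every accepted direction $p^k$ lies on the segment $[p_C,p_N]$.

**H3** There is $\kappa\ge0$ such that, for all $x,x'\in X$,
$$f(x')\ge f(x)+g(x)^T(x'-x)-\kappa\,G(x)\|x'-x\|^2.$$

The dogleg rule satisfies H2, and Proposition 1 will show that (2) satisfies H3.

Let $\mu$ and $\gamma$ bound $\|J^\dagger\|$ and $\|J\|$ on $X$. Let $R\ge1$ bound the diameter of $X$ and all the $a_i,b_i$ on $X$. After a translation, we assume $X\subset[0,R]^n$. The letter $C$ denotes positive constants that depend only on $n,\beta_2,\mu,\gamma,\kappa,R$.

The first lemma is essentially Theorem 1 of [10]. We recall the argument because our smoothness assumption is weaker.

**Lemma 3.1** *Each iteration of Algorithm 2.1 is finite, and every limit point is stationary.*

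*Proof.* Fix $\bar x\in\Omega$ with $G(\bar x)>0$, and consider iterates near $\bar x$. The step $p_C$ moves coordinate $i$ by $\tau w_i|g_i|$ towards a bound that is either infinite or at distance $w_i$. Hence $\lambda(p_C)\ge1/(\tau\|g\|_\infty)$. By (3) and convexity of $m_k$,
$$\operatorname{pred}(p_C)\ge\tfrac12G^2\min\{\tau,\theta/\|g\|_\infty\}\ge c_0\min\{1,\Delta\},$$
where $c_0>0$ is uniform near $\bar x$.

For admissible $p$ we also have $\operatorname{ared}(p)-\operatorname{pred}(p)=o(\Delta)$, uniformly near $\bar x$, since $F$ is $C^1$. So every radius below some $\bar\Delta>0$ is accepted. Taking $\bar x=x^k$ proves the first claim. Moreover, near $\bar x$ the accepted radius is at least $\min\{\Delta_{\min},\delta_0\bar\Delta\}$, so $f$ drops by a fixed amount. This can happen only finitely often. □

Define
$$d_k=\frac{f_k-f_{k+1}}{G_k},\qquad \Theta(j,k)=\sum_{h=j}^{k-1}d_h+\sqrt{t_j-t_k}\quad(j\le k).$$
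Under H1 we have $0\le t_j-t_k\le\gamma R$, and therefore $t_j-t_k\le C\sqrt{t_j-t_k}$.

**Lemma 3.2** *Assume H1 and H2. Then $x^{k+1}-x^k=s_C^k+s_N^k$, where $s_C^k$ is a nonnegative multiple of $-D_k^{-2}g_k$ and*
$$\|D_ks_C^k\|\le\frac{2}{\beta_2}d_k,\qquad \|s_N^k\|\le\frac{2\mu}{\beta_2}(t_k-t_{k+1}).$$
*Consequently $\sum_{h=j}^{k-1}\|x^{h+1}-x^h\|\le C\,\Theta(j,k)$.*

*Proof.* The step is $\alpha_1p_C+\alpha_2p_N$ with $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2\le1$. Put $s_C^k=\alpha_1p_C$ and $s_N^k=\alpha_2p_N$. Since $m_k$ is convex and $m_k(p_N)=0$, Step 3 and (3) give
$$f_k-f_{k+1}\ge\tfrac12\beta_2\big(G_k\|D_ks_C^k\|+\alpha_2t_k^2\big).$$
The two bounds follow, using $\|p_N\|\le\mu t_k$ and $f_k-f_{k+1}\le t_k(t_k-t_{k+1})$. For the last claim, use $\|D_k^{-1}\|\le\sqrt R$. □

We now lift the iterates. For $i=1,\dots,n$ put
$$\phi_i(x)=\begin{cases}2\sqrt{x_i-l_i},&l_i>-\infty,\\ x_i,&l_i=-\infty,\end{cases}\qquad \phi_{n+i}(x)=\begin{cases}2\sqrt{u_i-x_i},&u_i<\infty,\\ -x_i,&u_i=\infty.\end{cases}$$
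With $K_0=\max\{1,2\kappa R\}$, let
$$\Psi(x)=K_0\big(\phi(x),\,x,\,-\|x\|^2\big)\in\mathbb R^{3n+1}.$$
Then
$$\|\Psi(x)-\Psi(x')\|_1\le C\|x-x'\|^{1/2}\qquad(x,x'\in X).\tag{4}$$

**Lemma 3.3** *Assume H1 and H3. If $G_k>0$, there is $\nu\in[0,1]^{3n+1}$ such that*
$$f(x')-f_k\ge G_k\,\nu^T\big(\Psi(x')-\Psi(x^k)\big)\qquad\text{for all }x'\in X.$$

*Proof.* Write $x=x^k$. Concavity of $\phi_i$ and $\phi_{n+i}$ gives
$$x_i'-x_i\ge\sqrt{a_i(x)}\,\big(\phi_i(x')-\phi_i(x)\big),\qquad x_i-x_i'\ge\sqrt{b_i(x)}\,\big(\phi_{n+i}(x')-\phi_{n+i}(x)\big).$$
Multiply these by $g_i^+$ and $g_i^-$ respectively, and sum over $i$. The left-hand sides add up to $g^T(x'-x)$. Also
$$-\|x'-x\|^2=2x^T(x'-x)-\|x'\|^2+\|x\|^2.$$
Substituting in H3 yields the claim with
$$\nu=K_0^{-1}\big((\sqrt{a_i}\,g_i^+/G)_i,\ (\sqrt{b_i}\,g_i^-/G)_i,\ 2\kappa x,\ \kappa\big).\qquad□$$

**Lemma 3.4** *Assume H1 and H2. For $j\le k$, no coordinate of $\Psi(x^j)-\Psi(x^k)$ exceeds $C\,\Theta(j,k)$.*

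*Proof.* For the last $n+1$ coordinates this follows from Lemma 3.2.

Consider $\phi_i$ with $i\le n$ and $l_i$ finite. For $j\le h\le k$ put
$$A_h=a_i(x^h)+\sum_{j\le h'<h}\|s_N^{h'}\|.$$
Then $A_{h+1}\ge A_h+[s_C^h]_i$. If $A_{h+1}<A_h$, then $[s_C^h]_i<0$, so $g_i(x^h)>0$ and $w_i(x^h)=a_i(x^h)\le A_h$. In that case
$$\sqrt{A_h}-\sqrt{A_{h+1}}\le\frac{|[s_C^h]_i|}{\sqrt{A_h}}\le\|D_hs_C^h\|.$$
The outer inequality is trivial in the other case. Summing over $h$,
$$\sqrt{a_i(x^j)}-\sqrt{a_i(x^k)}\le\sum_{h=j}^{k-1}\|D_hs_C^h\|+\Big(\sum_{h=j}^{k-1}\|s_N^h\|\Big)^{1/2}\le C\,\Theta(j,k).$$

If $l_i=-\infty$, then $w_i=1$ whenever $[s_C^h]_i<0$. Hence $x_i^h-x_i^{h+1}\le\|D_hs_C^h\|+\|s_N^h\|$, and we sum again. The coordinates $\phi_{n+i}$ are symmetric. □

The next two lemmas are purely geometric. We state the first for affine functions because its induction needs the constant terms.

**Lemma 3.5** *For each integer $q\ge0$ and each $\varepsilon\in(0,1]$ there is $C_q(\varepsilon)\ge1$ with the following property. Let $\ell_1,\dots,\ell_M$ be affine functions on $\mathbb R^q$, let $\nu_1,\dots,\nu_M$ lie in the closed unit ball $\mathcal B$, and let $\sigma_1,\dots,\sigma_M\ge0$. Suppose that*
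$$\ell_k(\nu_j)-\ell_j(\nu_j)+\sigma_j\le\begin{cases}0,&k>j,\\ H,&k\le j.\end{cases}\tag{5}$$
*Then*
$$\sum_j\sigma_j\le\varepsilon\sum_{j<M}\|\nabla\ell_{j+1}-\nabla\ell_j\|+C_q(\varepsilon)H.$$

*Proof.* If $q=0$ the functions are constants, and $\sigma_j\le\ell_j-\ell_{j+1}$ for $j<M$. Hence $\sum_j\sigma_j\le\ell_1-\ell_M+\sigma_M\le H$.

Let $q\ge1$, and put $C'=C_{q-1}(\varepsilon/3)$, $\eta=\varepsilon/(6C')$ and $h_j=\ell_j(\nu_j)-\sigma_j$. For an interval $I$ of indices define
$$\sigma(I)=\sum_{j\in I}\sigma_j,\qquad L_I=\sum_{j,j+1\in I}\|\nabla\ell_{j+1}-\nabla\ell_j\|,\qquad H_I=\max_{j,k\in I}\big(\ell_k(\nu_j)-h_j\big).$$
Note that $\sigma_j\le H_I\le H$ for $j\in I$. Call $I$ *thin* if the points $\nu_j$, $j\in I$, lie within distance $\eta$ of one affine hyperplane $\Pi$.

*Thin intervals.* Let $\hat\nu_j$ be the projection of $\nu_j$ on $\Pi$. These points lie in a unit ball of $\Pi$. Let $T_j$ be the part of the sum $L_I$ from index $j$ onwards, and put $\hat\ell_j=\ell_j|_\Pi+\eta T_j$. For $j,k\in I$,
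$$\hat\ell_k(\hat\nu_j)-\hat\ell_j(\hat\nu_j)\le\ell_k(\nu_j)-\ell_j(\nu_j)+\eta|T_k-T_j|+\eta(T_k-T_j).$$
The last two terms cancel if $k>j$, and their sum is always at most $2\eta L_I$. The induction hypothesis on $\Pi$ gives
$$\sigma(I)\le\tfrac\varepsilon3L_I+C'(H_I+2\eta L_I)=\tfrac{2\varepsilon}3L_I+C'H_I.\tag{6}$$

*Partition.* Cut $\{1,\dots,M\}$ into consecutive intervals, closing each one as soon as it ceases to be thin. At most one thin interval remains at the end, and (6) applies to it. Any other interval $I$ becomes thin when its last index is removed, so
$$\sigma(I)\le\tfrac{2\varepsilon}3L_I+2C'H_I.$$
If $H_I\le\eta L_I$, this gives $\sigma(I)\le\varepsilon L_I$. Call the remaining non-thin intervals *heavy*. It suffices to bound the sum of $H_I$ over the heavy intervals by a constant times $H$.

*Heavy intervals.* Define the convex functions $\Gamma=\max_k\ell_k$ and
$$\Gamma_j=\max\{\Gamma-H,\ell_j,\dots,\ell_M\},\qquad 1\le j\le M+1.$$
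They decrease from $\Gamma_1=\Gamma$ to $\Gamma_{M+1}=\Gamma-H$.

Let $I=\{j_0,\dots,j_1\}$ be heavy. By (5), $\Gamma_{j_1+1}(\nu_r)\le h_r$ for all $r\in I$. Choose $j,k\in I$ attaining $H_I$. The concave function $\chi=\ell_k-\Gamma_{j_1+1}$ satisfies
$$\chi\le\Gamma_{j_0}-\Gamma_{j_1+1},\qquad \chi(\nu_j)\ge H_I.$$
For $r\in I$, the choice of $k$ gives $\ell_k(\nu_j)\ge\ell_r(\nu_j)$. Hence
$$\chi(\nu_r)\ge(\ell_k-\ell_r)(\nu_r)\ge-L_I\|\nu_r-\nu_j\|\ge-2H_I/\eta.$$
Let $P$ be the convex hull of $\{\nu_r\mid r\in I\}$, and put $s=\eta/8$. By concavity, $\chi\ge(1-s-\frac14)H_I\ge H_I/2$ on the set $(1-s)\nu_j+sP\subset\mathcal B$.

Since $I$ is not thin, we can choose $q+1$ of the points $\nu_r$ in succession, each farther than $\eta$ from the affine hull of its predecessors. Thus $\operatorname{vol}P\ge\eta^q/q!$, and
$$\int_{\mathcal B}(\Gamma_{j_0}-\Gamma_{j_1+1})\ge\frac{(\eta^2/8)^q}{2\,q!}\,H_I.$$
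The left-hand sides, summed over the heavy intervals, total at most $H\operatorname{vol}\mathcal B$. This gives the required bound. □

Lemma 3.5 involves the full length of a path, whereas Lemma 3.4 controls only decreases. Increases can be much larger, because moving a slack from almost $0$ to $s$ changes its square root by almost $\sqrt s$. The next lemma shows that they cost only a logarithm.

**Lemma 3.6** *Let $\zeta_1,\dots,\zeta_M\in\mathbb R^q$, $\nu_j\in[0,1]^q$, $\sigma_j\ge0$ and $H,K,\varrho>0$. Suppose that:*

(a) *$\nu_j^T(\zeta_k-\zeta_j)+\sigma_j$ is at most $0$ for $k>j$, and at most $H$ for $k\le j$;*

(b) *no coordinate of $\zeta_j-\zeta_{j+1}$ exceeds $K\sigma_j+\eta_j$, where $\eta_j\ge0$ and $\sum_j\eta_j\le H$;*

(c) *$\|\zeta_j-\zeta_k\|_\infty\le\varrho$ for all $j,k$.*

*Then $\sum_j\sigma_j\le C(q,K)\,H\log(2+\varrho/H)$, where $C(q,K)$ depends only on $q$ and $K$.*

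*Proof.* Put
$$\varepsilon=\big(q^32^{q+3}(2K+1)\big)^{-1},\qquad \Lambda=3C_q(\varepsilon),\qquad B=(2K+1)\Lambda H.$$
Cut the indices into consecutive blocks $I_1,\dots,I_T$, closing each block when its sum of $\sigma_j$ first reaches $\Lambda H$. The leftover indices have sum less than $\Lambda H$. Since $\sigma_j\le H$, each block has sum at most $2\Lambda H$. So it suffices to prove
$$T\le q\log_2(1+\varrho/H).\tag{7}$$

By (b), the total decrease of any coordinate over the steps that start in one block is at most $B$. Let $U_{r,i}$ be the total increase of coordinate $i$ over the steps with both ends in $I_r$. By (c), $U_{r,i}\le\varrho+B$. Define
$$Z_{r,i}=\max\Big\{B,\ \max_{r'>r}2^{r-r'}U_{r',i}\Big\},\qquad 0\le r\le T.$$
Then
$$Z_{T,i}=B,\qquad Z_{0,i}\le\varrho+B,\qquad Z_{r-1,i}\ge\tfrac12\max\{Z_{r,i},U_{r,i}\}.\tag{8}$$

A large future increase forces the corresponding component of $\nu_j$ to be small. Indeed, let $j\in I_r$ and $r'>r$, and let $k$ be the last index of $I_{r'}$. By (a) and $\nu_j\in[0,1]^q$,
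$$0\ge\nu_j^T(\zeta_k-\zeta_j)\ge[\nu_j]_iU_{r',i}-q(r'-r+1)B.$$
Since $r'-r+1\le2^{r'-r}$, we obtain
$$[\nu_j]_iZ_{r,i}\le qB\qquad(j\in I_r).\tag{9}$$

We claim that each block $I_r$ has a coordinate $i$ with $U_{r,i}>2^{q+1}Z_{r,i}$. Suppose not. For $j\in I_r$, multiply $[\zeta_j]_i$ by $q^2B/Z_{r,i}$ and divide $[\nu_j]_i$ by the same factor. This preserves (a). By (9), the new vectors $\nu_j$ lie in the unit ball. The new points $\zeta_j$, $j\in I_r$, form a path of length at most
$$\sum_i\frac{q^2B}{Z_{r,i}}(U_{r,i}+B)\le q^32^{q+2}B.$$
Lemma 3.5, with $\ell_j(\nu)=\nu^T\zeta_j$, now gives $\Lambda H\le\Lambda H/2+\Lambda H/3$. This contradiction proves the claim.

The claim and (8) give $\prod_iZ_{r-1,i}\ge2\prod_iZ_{r,i}$ for $r=1,\dots,T$. Hence $2^T\le(1+\varrho/B)^q$, and (7) follows because $B\ge H$. □

We can now bound the drift. Let $\psi(e)=\sqrt e\,\log(2+1/e)$, with $\psi(0)=0$. This function is continuous and increasing.

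**Theorem 1** *Assume H1–H3. Let $S$ be the set of minimizers of $f$ on $X$, and put*
$$e_k=\|F(x^k)\|+\sup_{j\ge k}\operatorname{dist}(x^j,S).$$
*Then, for every $k$,*
$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le C\,\psi(e_k),\tag{10}$$
*where $C$ depends only on $n,\beta_2,\mu,\gamma,\kappa,R$. The sequence converges to a stationary point $x^*\in S$. If $X$ contains a solution of (1), then $F(x^*)=0$ and $e_k\to0$.*

*Proof.* Every tail of the sequence satisfies the hypotheses, so it suffices to prove (10) for $k=0$. We may assume that at least one step is taken, so that $e_0\ge t_0>0$. Fix $N$ such that $x^N$ exists. By Lemma 3.2, we need only show that $\Theta(0,N)\le C\psi(e_0)$.

*Steep and flat indices.* Call an index $k<N$ *steep* if $G_k\ge t_k^{3/2}$, and *flat* otherwise. At a steep index,
$$d_k\le\frac{t_k-t_{k+1}}{\sqrt{t_k}}\le2\big(\sqrt{t_k}-\sqrt{t_{k+1}}\big).$$
So the steep indices contribute at most $2\sqrt{t_0}$ to $\sum d_k$. If there is no flat index, we are done.

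*Sampling.* Let $k_1$ be the first flat index. Given $k_j$, let $k_{j+1}$ be the first later flat index with $G_{k_{j+1}}\le G_{k_j}/2$. Let $k_M$ be the last index obtained in this way, and set $k_{M+1}=N$. Define
$$\sigma_j=\frac{f_{k_j}-f_{k_{j+1}}}{G_{k_j}},\qquad \zeta_j=\Psi(x^{k_j})\qquad(1\le j\le M).$$
Every flat $k\in[k_j,k_{j+1})$ has $G_k>G_{k_j}/2$. Hence the flat indices of this window contribute at most $2\sigma_j$ to $\sum d_k$. In particular,
$$\Theta(0,N)\le2\sum_j\sigma_j+3\sqrt{t_0}.\tag{11}$$
We shall apply Lemma 3.6, with $\nu_j$ given by Lemma 3.3 at $x^{k_j}$.

*Condition (a).* Every $x'\in X$ with $f(x')\le f_{k_{j+1}}$ satisfies
$$\nu_j^T(\Psi(x')-\zeta_j)+\sigma_j\le0.$$
This covers all later sampled iterates, and also all points of $S$. Every iterate is within distance $e_0$ of $S$. So (4) gives $\nu_j^T(\zeta_{j'}-\zeta_j)+\sigma_j\le C\sqrt{e_0}$ for all $j'$.

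*Condition (b).* Since $k_j$ and $k_1$ are flat,
$$\frac{G_{k_j}}{t_{k_j}}\le G_{k_j}^{1/3}\le2^{-(j-1)/3}G_{k_1}^{1/3}\le2^{-(j-1)/3}\sqrt{t_0}.$$
Moreover, $\sigma_jG_{k_j}=f_{k_j}-f_{k_{j+1}}\ge\frac12t_{k_j}(t_{k_j}-t_{k_{j+1}})$. Hence
$$\sqrt{t_{k_j}-t_{k_{j+1}}}\le\big(2\sigma_jG_{k_j}/t_{k_j}\big)^{1/2}\le\sigma_j+2^{-(j-1)/3}\sqrt{t_0}.$$
Adding the flat and steep contributions of the window, we get
$$\Theta(k_j,k_{j+1})\le3\sigma_j+\eta_j',\qquad \eta_j'\ge0,\quad \sum_j\eta_j'\le7\sqrt{t_0}\le7\sqrt{e_0}.$$
Lemma 3.4 therefore gives (b), with $K\le C$ and $\sum_j\eta_j\le C\sqrt{e_0}$.

*Conclusion.* By (4), condition (c) holds with $\varrho\le C$. Lemma 3.6, with $q=3n+1$ and $H=C\sqrt{e_0}$, gives $\sum_j\sigma_j\le C\psi(e_0)$. Together with (11), this proves (10).

The sequence has finite length, so it converges to some $x^*\in X$. By Lemma 3.1, $x^*$ is stationary. Thus $G(x^*)=0$ and $g(x^*)^T(x'-x^*)\ge0$ for all $x'\in\Omega$, and H3 shows that $x^*\in S$. The last assertion follows. □

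We now verify the curvature condition for convex constraints.

**Proposition 1** *For the system (2), $J$ has full row rank everywhere, and H3 holds on every compact convex set $X\subset\Omega$.*

*Proof.* The rank statement follows from the identity block in the $z$ columns and the surjectivity of $E$.

Let $\gamma_0$ be a common Lipschitz constant of the $\nabla c_i$ on the projection of $X$. For $x=(y,z)$ and $x'=(y',z')$ in $X$, convexity gives
$$0\le\rho_i:=c_i(y')-c_i(y)-\nabla c_i(y)^T(y'-y)\le\tfrac12\gamma_0\|x'-x\|^2.$$
With $r=F(x)$, we have
$$f(x')\ge f(x)+r^T\big(F(x')-F(x)\big)=f(x)+g(x)^T(x'-x)+\sum_{i\le p}r_i\rho_i.$$
Only the terms with $r_i<0$ can be negative. Now $\partial f/\partial z_i=r_i$, and $z_i$ has no upper bound. So the weight of $z_i$ equals $1$ whenever $r_i<0$, however small $z_i$ may be. Hence $\sum_{i\le p}r_i^-\le\sqrt p\,G(x)$, and H3 holds with $\kappa=\gamma_0\sqrt p/2$. □

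The dependence of the weights on the sign of $g$ is essential in this proposition. With the symmetric weights $\min\{a_i,b_i\}$, H3 would fail for $F=y^2-1+z$ at $x=(0,0)$, $x'=(1,0)$.

**Corollary 1** *Apply Algorithm 2.1 to (2), with the dogleg rule or any other rule satisfying H2.*

(i) *If the sequence is bounded, it has finite length and converges to a global minimizer of $\|F\|$ on $\Omega$.*

(ii) *Suppose that the solution set $S$ is nonempty and bounded. Then every run is bounded and converges to a solution $x^*$. The function*
$$\omega(t)=t+\max\{\operatorname{dist}(x,S)\mid x\in\Omega,\ \|F(x)\|\le t\}$$
*tends to $0$ with $t$. For each $\bar t>0$ there is a constant $\bar C$ such that every run with $\|F(x^0)\|\le\bar t$ satisfies*
$$\|x^k-x^*\|\le\bar C\,\psi\big(\omega(\|F(x^k)\|)\big)\qquad\text{for all }k\ge0.$$

*Proof.* For (i), apply Theorem 1 on a compact convex set that contains the sequence and an arbitrary given point of $\Omega$.

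For (ii), the closed convex function $\max\{c_1,\dots,c_p,\|E\|\}$ on $Y$ has a nonempty bounded sublevel set at level $0$. All its sublevel sets are therefore bounded [14, Corollary 8.7.1]. Since $0\le z_i\le\|F(x)\|-c_i(y)$, the sets $\{x\in\Omega\mid\|F(x)\|\le t\}$ are compact. This implies $\omega(t)\to0$. Take for $X$ the convex hull of this set at $t=\bar t$. The residual is nonincreasing, so $e_k\le\omega(t_k)$, and (10) applies. □

With $k=0$, part (ii) says that restoration from a nearly feasible point ends nearby. This holds uniformly in the starting point, even if it is arbitrarily close to the boundary and no interior solution exists.

For comparison, the technique of [1] gives convergence for analytic systems, although not the estimate (10).

**Proposition 2** *If H1 and H2 hold and $F$ is real analytic near $\Omega$, the sequence has finite length.*

*Proof.* Write $x_i=P_i(s_i)$, where $P_i(s)$ is $l_i+(u_i-l_i)\sin^2s$, $l_i+s^2$, $u_i-s^2$ or $s$, according to which bounds are finite. Choose a compact set $X'$ with $P(X')=X$. On $X'$ we have $(P_i')^2\le4R\min\{a_i,b_i\}$. So the analytic function $h=f\circ P$ satisfies $\|\nabla h\|\le2\sqrt R\,G\circ P$ there.

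The Łojasiewicz inequality (see [1]) states that near any point $\bar s$ there are $c_0>0$ and $\vartheta\in(0,1)$ with $\|\nabla h(s)\|\ge c_0|h(s)-h(\bar s)|^\vartheta$. Let $f_\infty=\lim f_k$, and cover $X'\cap\{h=f_\infty\}$ by finitely many such neighborhoods. We obtain $G_k\ge c_0'(f_k-f_\infty)^{\vartheta'}$ for large $k$, with $c_0'>0$ and $\vartheta'\in(0,1)$. Comparison with the integral of $s^{-\vartheta'}$ gives $\sum d_k<\infty$. Lemma 3.2 completes the proof. □

## 4 Examples

The following examples work for all values of the parameters of Algorithm 2.1. The first shows that smoothness and full rank do not suffice. It adapts the classical winding-valley examples for gradient descent [1, 8].

**Theorem 2** *Let $\Omega=\mathbb R^2\times[0,\infty)$ and $F(y,z)=c(y)+z$, where $c$ is the $C^\infty$ function*
$$c(y)=\begin{cases}\exp\big((y_1-2\sin(1/y_2))^2-1/y_2\big),&y_2>0,\\ 0,&y_2\le0.\end{cases}$$
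*There is $\varepsilon>0$ with the following property. Suppose that H2 holds and that the starting point satisfies*
$$|y_1|\le2,\qquad y_2>0,\qquad c(y)\le\varepsilon,\qquad 0<z\le1.\tag{12}$$
*Then the sequence is bounded, and its limit points form a segment of solutions of positive length.*

*Proof.* All derivatives of $c$ vanish on $y_2=0$. So we can choose $\varepsilon\le1/2$ such that
$$y_2\le\tfrac12,\qquad \|\nabla c\|\le y_2^3,\qquad \|\nabla^2c\|\le1$$
on the rectangle $Q=[-2,2]\times[0,2/\log(1/\varepsilon)]$.

*Form of the step.* Let $(y,z)$ satisfy (12), and put $r=F(y,z)>0$. The algorithm does not stop there, and
$$p_C=-\tau r\,(\nabla c,\,z),\qquad p_N=-\frac{r}{1+\|\nabla c\|^2}(\nabla c,\,1).$$
Since $z\le1$, the step has the form $-(s\nabla c,s')$ with $0\le sz\le s'$. Interiority of the new point $(y^+,z^+)$ gives $s'<z$, and so $s<1$.

*Invariance of (12).* We have
$$y_1^+=(1-2sc)\,y_1+2sc\cdot2\sin(1/y_2)\in[-2,2].$$
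Also $y_2\le1/\log(1/\varepsilon)$ and $|y_2^+-y_2|\le y_2^3\le y_2/4$. Thus $y^+\in Q$ and $y_2^+>0$, and
$$c(y^+)\le c(y)-\tfrac12\|y^+-y\|^2,\qquad |1/y_2^+-1/y_2|\le2y_2.\tag{13}$$
So all iterates satisfy (12), the sequence is infinite and bounded, and $\|y^{k+1}-y^k\|\to0$.

*Limit points.* The function $c$ has no critical point with $y_2>0$: where $\partial c/\partial y_1=0$, we have $\partial c/\partial y_2=c/y_2^2$. Since $G^2=r^2(\|\nabla c\|^2+z)$, Lemma 3.1 shows that every limit point has $y_2=z=0$. Hence $y_2^k\to0$ and $z^k\to0$. As the steps tend to zero, the limit points form a segment of solutions.

*The segment is not a point.* Suppose that $y_1^k\to y_1^*$. The numbers $v_k=1/y_2^k$ tend to infinity, and $v_{k+1}-v_k\to0$ by (13). Put $V_j=2j\pi$ if $y_1^*\le0$, and $V_j=(2j+1)\pi$ otherwise. Let $k_j\le k_j'$ be the first indices at which $v_k\ge V_j$ and $v_k\ge V_j+\pi/2$, respectively. Then
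$$\log c(y^{k_j'})-\log c(y^{k_j})\longrightarrow(|y_1^*|+2)^2-|y_1^*|^2-\frac\pi2>0.$$
This contradicts the monotonicity of $c$ in (13). □

**The square root in (10) is necessary.** Let $F=\varepsilon y+z_1+z_2$, with $y$ free and $z_1,z_2\ge0$. This system has the form (2). On $X=[-1,1]\times[0,1]^2$, the constants of Theorem 1 can be chosen independently of $\varepsilon\in(0,1]$, with $\kappa=0$. Put $\vartheta=\beta_1/8$ and start from
$$x^0=\big(0,\ (1-\vartheta)\varepsilon^2,\ \vartheta\varepsilon^2\big).$$
For small $\varepsilon$ we have
$$p_C=-\tfrac12(\varepsilon,z_1,z_2),\qquad p_N=-\frac{\varepsilon^2}{2+\varepsilon^2}(\varepsilon,1,1).$$
Both have scaled norm $O(\varepsilon)$, so both lie in the trust region.

The point $x^0+p_C$ is an interior solution, so $\operatorname{pred}(p_C)=f_0$. On the other hand, $\lambda(p_N)\le3\vartheta$, so $\operatorname{pred}(p_N)\le6\vartheta f_0<\beta_1f_0$. The dogleg rule therefore takes $p_C$, and the algorithm stops at $x^*=x^0+p_C$. The origin is a solution, so $e_0\le2\varepsilon^2$. Thus
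$$\|x^*-x^0\|\ge\varepsilon/2\ge\sqrt{e_0/8}.$$
Hence $\psi(e_k)$ in (10) cannot be replaced by $e_k^\alpha$ for any $\alpha>1/2$.

**Some restriction such as H2 is necessary.** Take $F=z_1+z_2$ in the same variables. Start with $F$ small and $z_2=\vartheta F$. Then $p_C=-(0,z_1,z_2)$, and every small direction $p=p_C+(s,0,0)$ has $\operatorname{pred}(p)\ge(1-\|p\|^2)f$. Since $\operatorname{pred}(p_N)\le\beta_1f/2$, the Newton direction is rejected.

For a small fixed $|s|>0$, the direction $p$ is admissible, and it is accepted because $F$ is linear. The step multiplies $(z_1,z_2)$ by a number in $(0,1)$, so the situation repeats. Choosing the sign of $s$ opposite to that of $y$ gives a bounded sequence in which $y$ moves by at least $\theta|s|$ at every iteration.

## 5 Conclusions

Near the boundary, the dogleg version of Algorithm 2.1 can drift forever along the solutions of a smooth system of full rank. It cannot do so in a bounded run on the convex systems (2), however degenerate the inequalities are. The reason is that the sign-dependent scaling gives full weight to the negative slack residuals, which are the only source of nonconvexity in the merit function. The resulting bound on the drift depends only on the dimension and on elementary bounds for the data, and among such bounds it is sharp up to a logarithmic factor. We do not know whether that factor is necessary. Our constant also grows very rapidly with $n$, and we have not tried to optimize it.
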